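# The Price of Derivative-Guided Queries in Spectral Clustering on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Shamir and Tishby proposed an adaptive algorithm for spectral clustering from few similarity queries. It alternates uniform queries with queries to which the 2nd Laplacian eigenvector is most sensitive, and they stated that it matches the guarantee of uniform sampling at twice the budget. We show that this statement is false, and determine what replaces it. On an explicit $n\times n$ Gaussian kernel matrix with eigengap $\Omega(n)$, where $\tilde O(n)$ uniform queries suffice, the algorithm's output is asymptotically orthogonal to the correct eigenvector at every budget from order $n\log n$ to order $n^2$. We also find its exact asymptotic worst-case error when it reads a fixed fraction $\tau$ of the entries, over matrices with a linear eigengap and $\lambda_2\le q\lambda_3$. The error has a phase transition at $\tau=2q-q^2$. On both sides of the transition, the derivative rule is exactly as harmful, in the worst case, as an adversary who knows the matrix.

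## 1 Introduction

Spectral clustering splits $n$ objects according to the 2nd eigenvector $\mathbf v_2$ of the Laplacian of their similarity matrix. When similarities are expensive to measure, one would like to approximate $\mathbf v_2$ from a small number of them. Shamir and Tishby [12] gave two algorithms for doing so. The first samples entries uniformly, and needs $O(n\log^{3/2}n)$ queries for constant accuracy when the eigengap $\lambda_3-\lambda_2$ is $\Omega(n)$. The second, which we call the *derivative algorithm*, spends every other query on the entry with the largest first-order effect on the current eigenvector. It did well in their experiments. Since half of its queries are uniform, it also appears to be safe: Theorem 2 of [12] asserts that with budget $2b$, it inherits the guarantee of $b$ uniform queries.

In this paper, we show that the assertion fails, and that the loss in budget can be nearly a factor of $n$. The derivative rule favors pairs which the current eigenvector separates. Entering their similarities without reweighting strengthens the very cut that the algorithm is looking for, until another cut appears weaker. We prove two lower bounds, each matched by an upper bound which holds for any rule interleaved with uniform queries.

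- **The necessary budget.** On matrices with eigengap $\Theta(n)$, and with $\lambda_2$ between a large multiple of $\log n$ and a small multiple of $n$, the worst-case budget of the derivative algorithm for constant accuracy is $\Theta(n\lambda_2)$. The hard matrix consists of two clusters and one outlier, and $\mathbf v_2$ separates the outlier.
- **The exact error.** For budgets which are a fixed fraction $\tau\ne 2q-q^2$ of all entries, we give a closed formula for the limiting worst-case angle to $\mathbf v_2$, subject to $\lambda_2\le q\lambda_3$. For example, with $q=0.9$, the output can be nearly orthogonal to $\mathbf v_2$ after 98% of the entries have been read. If $\tau<q-q^2/4$, the algorithm can miscluster almost half the objects, although the true clusters have equal size. In these examples the eigengap is linear in $n$, with a small constant which depends on $q$, $\tau$ and the desired precision.

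Our lower bounds concern this particular algorithm and the unnormalized Laplacian. They do not apply to adaptive methods in general, and being worst-case results, they do not conflict with the experiments of [12].

### 1.1 Related Work

Wauthier, Jojic and Jordan [14] developed another query rule based on eigenvector derivatives. The work closest to ours is that of Fetaya, Shamir and Ullman [5], who extended the analysis of uniform sampling and studied mixtures of uniform and adaptive queries. They point out that an unweighted adaptive sample is biased and can spoil graph approximation, and they give guarantees for such mixtures under stronger assumptions on the cuts. Their lower bounds arise from cuts too small to be hit by the sample. We are not aware of an earlier lower bound separating the derivative algorithm from uniform sampling. Recent lower bounds for eigenvectors of bounded-entry matrices [2, 11] apply to all algorithms, and are linear in $n$ at constant accuracy.

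That additional correct data can hurt an algorithm is a familiar theme in semi-random models [4]. Cheng and Ge [3] demonstrate it for matrix completion with extra revealed entries. Bhaskara et al. [1] study spectral bisection when edges are added inside clusters, with positive results for the unnormalized Laplacian and negative results for the normalized one. In those models, one is free to choose the harmful entries. Here we choose only the matrix, and must prove that the algorithm selects the harmful entries by itself.

Two of our ingredients come from elsewhere. Lemma 3 is a relative $\sin2\theta$ bound of the kind studied by Li [10], derived from the two-dimensional Wielandt inequality [8], and we do not claim it as new. Lemma 4 builds on the observation, used by Ghosh and Boyd [7], that joining distant coordinates of the 2nd eigenvector raises the 2nd eigenvalue.

## 2 Setting and Notation

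The similarity matrix $A$ is symmetric, with entries in $[0,1]$ and unit diagonal. There are $N=\binom n2$ pairs which can be queried. For a set $Q$ of pairs, let
$$L[Q]=\sum_{\{i,j\}\in Q}a_{i,j}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .$$
Taking all pairs gives the Laplacian $L$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $\mathbf v_1=\mathbf 1/\sqrt n,\mathbf v_2,\ldots$. We always assume $\lambda_2<\lambda_3$. We write $\preceq$ for the positive semidefinite order. Logarithms are natural.

An *interleaved algorithm* with budget $b\le N$ reads one new pair at each of $b$ steps. At odd steps the pair is uniform among the unread ones. At even steps it is chosen by an arbitrary rule, which may depend on the past and even on all of $A$. Let $Q_t$ be the set read in the first $t$ steps. The current Laplacian $\hat L=L[Q_t]$ has eigenpairs $(\hat\lambda_l,\hat{\mathbf v}_l)$, with $\hat{\mathbf v}_1=\mathbf v_1$.

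The output is $\hat{\mathbf v}_2$ at time $b$. Its error is the angle $\theta\in[0,\pi/2]$ defined by $\cos\theta=|\hat{\mathbf v}_2^\top\mathbf v_2|$. As in the experiments of [12], clusters are obtained by thresholding an eigenvector at its mean, which is zero.

To define the derivative algorithm (Algorithm 2 of [12]), write $\mathbf w=\hat{\mathbf v}_2$ and
$$R=\sum_{l:\hat\lambda_l\neq\hat\lambda_2}\frac{\hat{\mathbf v}_l\hat{\mathbf v}_l^\top}{\hat\lambda_l-\hat\lambda_2},\qquad J(i,j)=|w_i-w_j|\cdot\|R(\mathbf e_i-\mathbf e_j)\| .$$
It is the interleaved algorithm whose even steps read an unread pair with the largest *score* $J(i,j)$. Our results hold however ties and eigenbases are chosen. The diagonal of the sampled matrix does not affect its Laplacian, so the queries do not depend on $b$, and one run defines the output for all budgets.

## 3 Results

For $q,\tau\in(0,1)$, define $r=1-\sqrt{1-\tau}$, the decreasing function $\varphi(x)=(1-x)/\sqrt x$, and
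$$\theta^*(q,\tau)=\begin{cases}\dfrac12\arcsin\dfrac{\varphi(r)}{\varphi(q)}&\text{if }q<r,\\[2mm] \pi/2&\text{if }q>r.\end{cases}$$
The condition $q<r$ is equivalent to $\tau>2q-q^2$. We do not treat the boundary $q=r$.

We first establish what the uniform queries guarantee, and then show in two regimes that the derivative algorithm achieves nothing more.

### 3.1 What Interleaving Guarantees

**Theorem 1.** *Every interleaved algorithm satisfies the following.*

1. *For every $A$, $b$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sin^2\theta\le\frac{8N}{b}\cdot\frac{\lambda_2+8\log(2n/\delta)}{\lambda_3}.$$
2. *Fix $q,\tau\in(0,1)$ with $q<r$, and $\eta>0$. Let $b=\lfloor\tau N\rfloor$. Along any sequence of matrices with $\lambda_2\le q\lambda_3$ and $\lambda_3/\log n\to\infty$, we have $\theta\le\theta^*(q,\tau)+\eta$ with probability tending to 1.*

When the eigengap is linear, the first bound gives a near-linear budget only if $\lambda_2$ is very small. The stronger conclusion of [12] rests, in the proof sketch given there, on the fact that $\|\hat L-L\|$ decreases as entries are revealed. That fact is correct. However, the guarantee for uniform sampling comes from the *rescaled* error $\|(N/b)\hat L-L\|$, which extra entries can increase.

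The proof has three parts. Lemma 1 finds an independent sample inside $Q_t$, Lemma 2 turns it into a lower bound on $\hat L$, and Lemma 3 converts this into a bound on the angle.

**Lemma 1.** *An interleaved algorithm can be coupled with random sets $S_p$, $0<p<1$, each containing every pair independently with probability $p$, so that:*

1. *$S_{t/4N}\subseteq Q_t$ with probability at least $1-e^{-t/12}$.*
2. *Fix $\tau$ and a small $\eta>0$, and let $b=\lfloor\tau N\rfloor$. With probability tending to 1, $S_{r-\eta}\subseteq Q_b$, and every pair read at an odd step lies in $S_{r+\eta}$.*

*Proof.* Give each pair an independent exponential clock of rate 1, hidden from the rule used at even steps. Let $S_p$ consist of the pairs whose clock is at most $-\log(1-p)$. At odd steps, read the unread pair with the smallest clock. Let $Z_s$ be the clock selected at the $s$-th odd step, with $Z_0=0$.

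By induction and memorylessness, given the history, the unread clocks exceed the latest $Z_s$ by independent exponentials. Hence the odd steps are uniform, as required. The increments $Z_{s+1}-Z_s$ are independent exponentials of rate $N-2s$. After the $s$-th odd step, all pairs with clock at most $Z_s$ have been read, and there are at least $s$ of them.

For the first claim, it therefore suffices that $|S_{t/4N}|<t/2$. This fails with probability at most $e^{-t/12}$ by Chernoff's bound. For the second, $Z_{\lceil b/2\rceil}$ has variance $O(1/N)$, and its mean tends to $\int_0^{\tau/2}dx/(1-2x)=-\log(1-r)$. □

**Lemma 2.** *Let $K$ be the Laplacian of any fixed similarity matrix on the same objects, and let $\eta,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:*
$$K[S_p]\succeq(1-\eta)pK-\frac4\eta\log(n/\delta)\,I,\tag{1}$$
$$K[Q_t]\succeq\frac t{8N}K-8\log(2n/\delta)\,I.\tag{2}$$

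*Proof.* We use the matrix Chernoff bound [13]. If independent positive semidefinite $n\times n$ matrices have norm at most $\rho$, and their sum has mean $pI$, then the sum dominates $(1-\eta)pI$ except with probability $ne^{-\eta^2p/(2\rho)}$.

Put $\xi=4\log(n/\delta)/(\eta^2p)$ and $W=(K+\xi I)^{-1/2}$. Apply the bound to $W(K[S_p]+p\xi I)W$ with $\rho=2/\xi$, splitting the deterministic term into small summands. Rearranging gives Eq. (1).

If $t\ge12\log(2/\delta)$, then Eq. (2) follows from Lemma 1 and Eq. (1), with $\eta=1/2$ and confidence $\delta/2$. Otherwise its right-hand side is negative semidefinite, since $\|K\|\le n$. □

**Lemma 3.** *Let $0<q<r<1$. Suppose that $H$ is positive definite, that the ratio of its two smallest eigenvalues is at most $q$, and that $rH\preceq H'\preceq H$. Then the angle $\theta$ between the bottom eigenvectors of $H$ and $H'$ is at most $\frac12\arcsin(\varphi(r)/\varphi(q))$.*

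*Proof.* Compress both matrices to a plane containing the two eigenvectors. The hypotheses are preserved, so we may assume that the matrices are $2\times2$, and that $H$ has eigenvalues $q'\le q$ and 1.

Work in an eigenbasis of $H'$. There $h_{1,2}^2/\det H=\frac14\varphi(q')^2\sin^22\theta$. This ratio is unchanged when $H$ is multiplied on both sides by the diagonal matrix $H'^{-1/2}$. The resulting matrix has eigenvalues $x\ge y$ in $[1,1/r]$, and off-diagonal entry at most $(x-y)/2$ in absolute value. The ratio is thus at most $(x-y)^2/(4xy)\le\varphi(r)^2/4$. It follows that $\sin2\theta\le\varphi(r)/\varphi(q)<1$.

The same bound applies to every matrix on the segment from $H$ to $H'$, and each has a simple bottom eigenvalue because $q<r$. Along the segment the angle starts at 0, varies continuously, and never equals $\pi/4$. Hence $\theta<\pi/4$. □

*Proof of Thm. 1.* Since $\hat L\preceq L$, we have $\mathbf w^\top\hat L\mathbf w\le\lambda_2$. Since $\mathbf w\perp\mathbf 1$, we have $\mathbf w^\top L\mathbf w\ge\lambda_3\sin^2\theta$. Eq. (2) with $K=L$ now gives the first part.

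For the second, fix $\eta'>0$ so small that $r'=(1-\eta')(r-\eta')>q$. By Lemma 1 and Eq. (1), with probability tending to 1 we have $\hat L\succeq r'L-hI$, where $h=O(\log n)$. With $\xi=h/(1-r')$, this yields
$$r'(L+\xi I)\preceq\hat L+\xi I\preceq L+\xi I .$$
Apply Lemma 3 on $\mathbf 1^\perp$, where the eigenvalue ratio is $(\lambda_2+\xi)/(\lambda_3+\xi)\le q+o(1)$. The claim follows by taking $\eta'$ small enough. □

### 3.2 A Quadratic Lower Bound

Let $n=2m+1$, and divide the objects into an outlier, numbered 0, and two sets $V_1,V_2$ of size $m$. Fix $\kappa=10^{-3}$ and $\epsilon=\kappa/200$; we make no attempt to optimize constants. For $0<\omega\le\epsilon/2$, let the similarity be 1 inside each $V_\ell$, $\epsilon$ between $V_1$ and $V_2$, and $\omega$ between the outlier and every other object. This is the Gaussian kernel matrix of points placed at the corners of an isosceles triangle.

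Direct calculation gives $\lambda_2=\omega n$ and $\lambda_3=\omega+2\epsilon m$, with all further eigenvalues equal to $\omega+(1+\epsilon)m$. Thus
$$\lambda_3-\lambda_2\ge\epsilon m,\qquad \mathbf v_2=\sqrt{\tfrac n{n-1}}\left(\mathbf e_0-\tfrac1n\mathbf 1\right).$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently large odd $n$, and all but countably many $\omega\in(0,\epsilon/2]$. With probability at least $1-1/n$, the output of the derivative algorithm on the matrix above satisfies*
$$|\hat{\mathbf v}_2^\top\mathbf v_2|\le300\sqrt{\lambda_2/b}\qquad\text{simultaneously for all }\ Cn\log n\le b\le n\lambda_2 .$$

The bound is $O(1/\sqrt{\log n})$ throughout the range. By Thm. 1, when $\lambda_2\ge\log n$, a sufficiently large constant multiple of $n\lambda_2$ queries gives any fixed accuracy with high probability. So the upper end of the range is tight up to a constant. For $\omega\ge\epsilon/4$ it is $\Omega(n^2)$, whereas Theorem 2 of [12] would give vanishing error already at $b=n\log^2n$.

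The plan is to show that the algorithm inflates the outlier's degree. While that degree is small, the only pairs which can outscore the outlier's row are those far apart in the current spectral embedding (Lemma 5). Reading such a pair raises a bounded potential, so this cannot happen often (Lemma 4).

Fix $b$ in the stated range and put $\Lambda=b/(20n)$. Then $b\le50m\Lambda$, and $\Lambda\to\infty$ with $n$. Let $\mathcal E_b$ be the event that at time $\lceil b/2\rceil$:

- the graph of pairs read inside each $V_\ell$ has 2nd Laplacian eigenvalue at least $\Lambda$, and
- at least four pairs containing the outlier have been read.

Both properties persist at later times. In what follows we assume $\mathcal E_b$, and consider only times between $\lceil b/2\rceil$ and $b$. Write
$$\hat L=\begin{pmatrix}d&-\mathbf a^\top\\-\mathbf a&M\end{pmatrix},$$
where $d$ is the outlier's sampled degree and $\|\mathbf a\|^2=\omega d$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $M$, and let $\Pi$ project on its first two eigenvectors.

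The event $\mathcal E_b$ gives $\mu_3\ge\Lambda$. The sum $\mu_1+\mu_2$ is at most the trace of $M$ on the span of $\mathbf 1_{V_1}$ and $\mathbf 1_{V_2}$, to which each query contributes at most $2\epsilon/m$. Using also Cauchy interlacing, we get
$$\mu_1+\mu_2\le\frac{2\epsilon b}m\le\frac{\kappa\Lambda}2,\qquad\hat\lambda_2\le\frac{\kappa\Lambda}2,\qquad\hat\lambda_4\ge\mu_3\ge\Lambda.\tag{3}$$
Call a pair $i,j\ne0$ *wide* if $\|\Pi(\mathbf e_i-\mathbf e_j)\|>6/\sqrt m$, and *narrow* otherwise.

**Lemma 4.** *At most $b/9$ steps after time $\lceil b/2\rceil$ read a pair which is wide at that moment.*

*Proof.* Split $\mathbf z=\mathbf e_i-\mathbf e_j$ into $\mathbf z_1=\Pi\mathbf z$ and $\mathbf z_2=\mathbf z-\mathbf z_1$. We have $a_{i,j}\ge\epsilon$, and $(x+y)^2\ge x^2/2-y^2$ for all reals. So after the pair is read, the new $M$ dominates
$$M+\tfrac\epsilon2\mathbf z_1\mathbf z_1^\top-\epsilon\mathbf z_2\mathbf z_2^\top .$$
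This matrix commutes with $\Pi$. Its eigenvalues are at most $\kappa\Lambda/2+\epsilon$ on the range of $\Pi$, and at least $\Lambda-2\epsilon$ on the complement. Its two smallest eigenvalues therefore sum to $\mu_1+\mu_2+\frac\epsilon2\|\mathbf z_1\|^2$.

Thus a wide pair raises $\mu_1+\mu_2$ by at least $18\epsilon/m$. No query lowers this nonnegative sum, and Eq. (3) bounds it by $2\epsilon b/m$. □

**Lemma 5.** *For large $n$ and all but countably many $\omega$, whenever $d\le\kappa\Lambda$, some unread pair $\{0,l\}$ has a strictly larger score than every narrow pair.*

*Proof.* Taking the trace of $\hat L$ on the span of $\mathbf e_0,\mathbf 1_{V_1},\mathbf 1_{V_2}$ gives $\hat\lambda_3\le d+\kappa\Lambda/2\le2\kappa\Lambda$. Let $E$ be the span of $\hat{\mathbf v}_2$ and $\hat{\mathbf v}_3$. By Eq. (3), the projection of $\mathbf e_0$ on $E$ has squared norm at least $1-1/n-d/\Lambda\ge0.81$.

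*Step 1: the gap $g=\hat\lambda_3-\hat\lambda_2$ is positive.* For a fixed set of read pairs, $\hat L=L_0+\omega L_1$, where $L_1$ is the Laplacian of an unweighted star centered at 0. By Rellich's theorem [9, Ch. II], this symmetric family, restricted to $\mathbf 1^\perp$, has eigenvalues and orthonormal eigenvectors which are real analytic in $\omega$. Exclude every $\omega$ at which two non-identical eigenvalue functions meet, for some set of read pairs. This excludes countably many values.

If $g=0$ at a remaining value, the two functions are identical. Differentiating the eigenvalue equations then shows that the quadratic form of $L_1$ is constant on the unit vectors of $E$. However, $E$ contains a unit vector vanishing at 0, on which the form is at most 1. It also contains a unit vector with coordinate 0 at least $0.9$, whose other coordinates have total norm at most $1/2$. The star has at least four edges, so on this vector the form is at least $(2\cdot0.9-1/2)^2>1$. Hence $0<g\le2\kappa\Lambda$.

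One of $\hat{\mathbf v}_2,\hat{\mathbf v}_3$ has coordinate 0 at least $1/2$ in absolute value. Call it $\mathbf x$, call the other $\mathbf y$, and set $\nu=|y_0|+1/\sqrt m$.

*Step 2: narrow pairs.* Let $\mathbf u\in\{\mathbf x,\mathbf y\}$ have eigenvalue $\lambda$, and let $\mathbf u'$ be $\mathbf u$ without coordinate 0. Then $(M-\lambda I)\mathbf u'=u_0\mathbf a$, and so
$$\|(I-\Pi)\mathbf u'\|\le\frac{2|u_0|\,\|\mathbf a\|}\Lambda\le\frac{2|u_0|}{\sqrt\Lambda}.$$
For a narrow pair, it follows that $|u_i-u_j|\le6/\sqrt m+3|u_0|/\sqrt\Lambda$. In particular, $|x_i-x_j|=o(1)$ and $|y_i-y_j|\le6\nu$, where $o(1)$ is uniform as $n\to\infty$. Separating the term of $\hat{\mathbf v}_3$ in $R$ gives
$$J(i,j)\le\frac{|x_i-x_j||y_i-y_j|}g+\frac{2|w_i-w_j|}\Lambda\le o(1)\frac\nu g+\frac{2|w_i-w_j|}\Lambda.\tag{4}$$

*Step 3: the choice of $l$.* Let $\bar y_1,\bar y_2$ be the means of $\mathbf y$ on $V_1,V_2$, and let $\bar{\mathbf y}$ be obtained by replacing the coordinates in each $V_\ell$ with their mean. By $\mathcal E_b$, we have $\|\mathbf y-\bar{\mathbf y}\|^2\le\hat\lambda_3/\Lambda\le2\kappa$. Since $y_0+m(\bar y_1+\bar y_2)=0$,
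$$1-2\kappa\le y_0^2\left(1+\tfrac1{2m}\right)+\tfrac m2(\bar y_1-\bar y_2)^2,\qquad\max_\ell|y_0-\bar y_\ell|\ge|y_0|+\tfrac12|\bar y_1-\bar y_2| .$$
So either $|y_0|>1/2$ or $|\bar y_1-\bar y_2|\ge1/\sqrt m$. In both cases, some $\ell$ has $|y_0-\bar y_\ell|\ge\nu/2$. From this $V_\ell$ we discard:

- at most $32\kappa m$ objects with $|y_l-\bar y_\ell|>1/(4\sqrt m)$;
- at most 16 objects with $|x_l|>1/4$;
- the objects for which $\{0,l\}$ was read, of which there are at most $d/\omega\le\kappa b/(20\lambda_2)\le\kappa n/20$;
- at most $m/2$ objects of sampled degree above $200\Lambda$, since all degrees sum to at most $2b\le100m\Lambda$.

Some $l$ remains. It satisfies $|x_0-x_l|\ge1/4$ and $|y_0-y_l|\ge\nu/4$, so
$$J(0,l)\ge\frac{|x_0-x_l||y_0-y_l|}g\ge\frac\nu{16g}.$$

*Step 4: comparison.* The first term in Eq. (4) is $o(1)J(0,l)$. If $\mathbf w=\mathbf y$, the second is at most
$$12\nu/\Lambda\le24\kappa\nu/g\le384\kappa J(0,l)<J(0,l)/2 .$$
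If $\mathbf w=\mathbf x$, the second term is $o(1/\Lambda)$, and we use the identity
$$(\hat L-\hat\lambda_2I)R(\mathbf e_0-\mathbf e_l)=\mathbf e_0-\mathbf e_l-(w_0-w_l)\mathbf w .$$
Coordinate $l$ on the right has absolute value at least $1/2$, because $|w_l|\le1/4$. Row $l$ of $\hat L-\hat\lambda_2I$ has norm at most $400\Lambda$. Therefore $J(0,l)\ge1/(3200\Lambda)$. In both cases $J(i,j)<J(0,l)$ for large $n$. □

*Proof of Thm. 2.* Apply Eq. (2), with $\delta=n^{-3}$, to the disjoint union of the cliques on $V_1$ and $V_2$. Since $N=nm$, the eigenvalues in the definition of $\mathcal E_b$ are at least $b/(16n)-8\log(2n^4)$, which exceeds $\Lambda$ when $C$ is large. For $t\ge b/2$, the number of pairs in $S_{t/4N}$ containing the outlier is binomial with mean at least $(C/4)\log n$. By Lemma 1 and a union bound, for large $C$ all the events $\mathcal E_b$ hold together with probability at least $1-1/n$.

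Fix $b$, and suppose that $d\le\kappa\Lambda$ at time $b$. Then the same holds at all earlier times. By Lemma 5, each of the at least $b/4-1$ even steps after time $\lceil b/2\rceil$ reads a wide pair or a pair containing the outlier. By Lemma 4, there are at most $b/9+n$ such steps, a contradiction.

So $d>\kappa\Lambda\ge2\hat\lambda_2$ at time $b$. Row 0 of the eigenvalue equation gives $(d-\hat\lambda_2)|w_0|\le\|\mathbf a\|=\sqrt{\omega d}$. Hence
$$|w_0|\le2\sqrt{\omega/d}\le2\sqrt{20\lambda_2/(\kappa b)}.$$
Finally, $|\mathbf w^\top\mathbf v_2|=\sqrt{n/(n-1)}\,|w_0|$, which gives the stated bound. □

### 3.3 The Exact Worst-Case Error

In the previous example, the correct partition splits off a single object. We now show that the failure also occurs with balanced clusters, and that the angle in Thm. 1 cannot be improved at all.

**Theorem 3.** *Fix $q,\tau\in(0,1)$ with $q\ne r$, and $\eta>0$. There are a constant $c_0>0$ and an integer $k$ with the following property. For every large multiple $n$ of $k$, there is a similarity matrix with $\lambda_2\le q\lambda_3$ and $\lambda_3-\lambda_2\ge c_0n$, on which the derivative algorithm with budget $\lfloor\tau N\rfloor$ has*
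$$\theta\ge\theta^*(q,\tau)-\eta$$
*with probability tending to 1. If $q>2r$, we can also require that $\mathbf v_2$ defines two clusters of equal size, and that with the same probability the output misclusters at least a fraction $1/2-\eta$ of the objects.*

The error of uniform sampling on these matrices tends to zero [12]. In contrast, for $q=1/4$ the derivative algorithm can return a nearly orthogonal vector at any $\tau<7/16$, and can still be off by about $14^\circ$ at $\tau=3/4$. We do not know whether balanced clusters can cause such a failure at near-linear budgets.

To attain the bound of Thm. 1, the algorithm must read one weak cut completely, and another only at the guaranteed rate $r$. Lemma 6 finds a weighted path on which these two rates rotate the eigenvector by almost $\theta^*$. We then replace each node with a block of objects. Lemma 7 shows that the similarities *inside* the blocks dictate the order of the adaptive queries, while barely affecting the eigenvector.

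For positive weights $\mathbf c=(c_1,\ldots,c_{k-1})$, let $P(\mathbf c)$ be the Laplacian of the path on $k$ nodes in which link $\ell$ joins nodes $\ell$ and $\ell+1$ with weight $c_\ell$. The vectors $\mathbf h_\ell=\mathbf 1_{\{1,\ldots,\ell\}}-(\ell/k)\mathbf 1$ form the basis of $\mathbf 1^\perp$ dual to the vectors $\mathbf e_\ell-\mathbf e_{\ell+1}$. Consequently, the pseudoinverse is
$$P(\mathbf c)^+=\sum_\ell\mathbf h_\ell\mathbf h_\ell^\top/c_\ell,\qquad\text{where }\ \mathbf h_\ell^\top\mathbf h_{\ell'}=\ell(k-\ell')/k>0\ \text{ for }\ell\le\ell'.\tag{5}$$
Apply the Perron–Frobenius theorem to the Gram matrix of the vectors $\mathbf h_\ell/\sqrt{c_\ell}$. It shows that the 2nd eigenvalue of $P(\mathbf c)$ is simple, and that its eigenvector is, up to sign, a positive combination of the $\mathbf h_\ell$. In particular, this eigenvector is strictly monotone, a classical fact (see [6]). Below, $\circ$ denotes the entrywise product.

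**Lemma 6.** *Given $q,\tau,\eta$ as in Thm. 3, there are arbitrarily large even $k$, links $\alpha=k/2$ and $\beta\ge\alpha+2$, weights $\mathbf c\in(0,1]^{k-1}$ and $\zeta>0$ such that:*

1. *The ratio of the 2nd to the 3rd eigenvalue of $P(\mathbf c)$ is less than $q$.*
2. *For all $\boldsymbol\rho\in[r/2,1]^{k-1}$ with $\rho_\alpha=1$ and $|\rho_\beta-r|\le\zeta$, the 2nd eigenvectors of $P(\mathbf c)$ and $P(\mathbf c\circ\boldsymbol\rho)$ make an angle greater than $\theta^*(q,\tau)-\eta$.*
3. *If $q>2r$, these two eigenvectors have no zero entries, they change sign at links $\alpha$ and $\beta$ respectively, and $\beta/k>1-\eta$.*

*Proof.* Let $\mathbf u,\mathbf u'$ be $\mathbf h_\alpha,\mathbf h_\beta$ normalized to unit length. Their inner product is $\gamma=\sqrt{(k-\beta)/\beta}$. The attainable values of $\gamma$ are dense in $(0,1)$, and each is attained for arbitrarily large $k$. For $x>0$ let
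$$G(x)=\mathbf u\mathbf u^\top+x\,\mathbf u'\mathbf u'^\top,$$
whose top eigenvalue is simple since $\gamma>0$.

Set $c_\alpha=\|\mathbf h_\alpha\|^2$ and $c_\beta=\|\mathbf h_\beta\|^2/x$, and let all other weights tend to infinity. By Eq. (5), $P(\mathbf c)^+\to G(x)$ and $P(\mathbf c\circ\boldsymbol\rho)^+\to G(x/\rho_\beta)$, uniformly in $\boldsymbol\rho$. All three claims are open conditions, and are invariant under rescaling $\mathbf c$. It thus suffices to verify their analogues for $G(x)$ and $G(x/r)$, for some $\gamma$ and $x$.

*The case $q>r$.* Choose $x\in(r,q)$, with $x>2r$ if $q>2r$, and let $\gamma\to0$. The ratio of the nonzero eigenvalues of $G(x)$ tends to $x<q$. The top eigenvectors of $G(x)$ and $G(x/r)$ are proportional to
$$\mathbf u+\left(\frac{x\gamma}{1-x}+O(\gamma^3)\right)\mathbf u'\qquad\text{and}\qquad\mathbf u'+\left(\frac\gamma{x/r-1}+O(\gamma^3)\right)\mathbf u ,$$
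so their angle tends to $\pi/2$. The entries of $\sqrt k\,\mathbf u$ are $1$ up to position $\alpha$, and $-1$ afterwards. Those of $\sqrt k\,\mathbf u'$ are $\gamma$ up to position $\beta$, and $-1/\gamma$ afterwards. If $x>2r$, the claimed signs follow, and $\beta/k=1/(1+\gamma^2)\to1$.

*The case $q<r$.* Take $q'<q$, and define
$$z=\frac{r-q'}{(1-q')(1+r)}\in(0,1),\qquad\mathbf g=\begin{pmatrix}\sqrt{1-z}\\-\sqrt{q'z}\end{pmatrix},\qquad\mathbf g'=\begin{pmatrix}\sqrt z\\\sqrt{q'(1-z)}\end{pmatrix}.$$
These vectors are linearly independent and have a positive inner product. Up to an isometry and a common scale, they therefore equal $\mathbf u$ and $\sqrt x\,\mathbf u'$, for some $\gamma\in(0,1)$ and $x>0$. Under this identification,
$$G(x)=\operatorname{diag}(1,q'),\qquad G(x/r)=\operatorname{diag}(1,q')+\tfrac{1-r}r\,\mathbf g'\mathbf g'^\top .$$
Put $X=(r-q')(1-q'r)$ and $Y=r(1-q')(1+r)$. The off-diagonal entry of $G(x/r)$ is $(1-r)\sqrt{q'X}/Y$, and its first diagonal entry exceeds the second by $2X/Y$. So its top eigenvector makes an angle $\theta<\pi/4$ with the first axis, where $\tan2\theta=(1-r)\sqrt{q'/X}$. Since $X+q'(1-r)^2=r(1-q')^2$, this means $\sin2\theta=\varphi(r)/\varphi(q')$. It remains to take $q'$ close to $q$. □

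We now define the matrix. Let $n=km$, and split the objects into blocks $V_1,\ldots,V_k$ of size $m$. For a small $\sigma>0$, let the similarity between $V_\ell$ and $V_{\ell+1}$ be $\sigma^3c_\ell$, and let it be 0 between non-consecutive blocks. Distinct objects inside $V_\ell$ have similarity
$$s_\ell=\begin{cases}\sigma^2&\ell\in\{\alpha,\alpha+1\},\\1&\ell\in\{\beta,\beta+1\},\\\sigma&\text{otherwise.}\end{cases}$$
Let $U:\mathbb R^k\to\mathbb R^n$ be the isometry with columns $\mathbf 1_{V_\ell}/\sqrt m$.

For a set $Q$ of pairs, let $\rho_\ell$ be the fraction of $V_\ell\times V_{\ell+1}$ which it contains. Call $Q$ *$\rho_0$-regular* if all $\rho_\ell\ge\rho_0$, and the unweighted graph it induces on each block has 2nd Laplacian eigenvalue at least $\rho_0m$. This property passes to supersets.

**Lemma 7.** *Fix $k,\mathbf c$ and $\rho_0>0$. Let $\sigma$ be small enough, and $m$ large enough given $\sigma$. For every $\rho_0$-regular $Q$, the matrices $\hat L=L[Q]$ and $P=P(\mathbf c\circ\boldsymbol\rho)$ satisfy the following, with implicit constants depending only on $k,\mathbf c,\rho_0$.*

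1. *For $l=2,3$, we have $\hat\lambda_l=\sigma^3m(\lambda_l(P)+O(\sigma))$.*
2. *$\|\mathbf w-U\mathbf x^*\|_\infty=O(\sqrt{\sigma/m})$, where $\mathbf x^*$ is the suitably signed 2nd eigenvector of $P$.*
3. *If $i\in V_\ell$ and $j\in V_{\ell'}$ with $\ell\ne\ell'$, then $J(i,j)=\Theta\big(m^{-3/2}/\min\{s_\ell,s_{\ell'}\}\big)$.*

*Proof.* As $\boldsymbol\rho$ ranges over the compact set $[\rho_0,1]^{k-1}$, the quantities $\lambda_2(P)$, $\lambda_3(P)-\lambda_2(P)$ and $\min_{\ell\ne\ell'}|x^*_\ell-x^*_{\ell'}|$ stay bounded away from zero.

Write $\hat L=L_{\rm in}+L_{\rm out}$, according to whether a pair lies inside a block. Then $L_{\rm in}U=0$ and $U^\top L_{\rm out}U=\sigma^3mP$. The absolute row sums of $L_{\rm out}$ are at most $4\sigma^3m$. For a unit vector $\mathbf y=U\mathbf x+\mathbf z$ with $U^\top\mathbf z=0$, regularity gives
$$\frac{\mathbf y^\top\hat L\mathbf y}{\sigma^3m}\ge\mathbf x^\top P\mathbf x-8\|\mathbf z\|+\frac{\rho_0}\sigma\|\mathbf z\|^2\ge\mathbf x^\top P\mathbf x+\frac{\rho_0}{2\sigma}\|\mathbf z\|^2-\frac{32\sigma}{\rho_0}.\tag{6}$$
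For small $\sigma$ we have $\rho_0/(2\sigma)>4\ge\|P\|$. The min-max principle now gives the lower bound in the first claim. Restricting to the range of $U$ gives the upper bound.

Apply Eq. (6) to $\mathbf w=U\mathbf x+\mathbf z$. It gives $\|\mathbf z\|^2=O(\sigma)$ and $\mathbf x^\top P\mathbf x\le\lambda_2(P)+O(\sigma)$. Since $\mathbf x\perp\mathbf 1$, it follows that $\|\mathbf x-\mathbf x^*\|=O(\sqrt\sigma)$.

To bound $\mathbf z$ entrywise, consider row $i\in V_\ell$ of the equation $L_{\rm in}\mathbf z=\hat\lambda_2\mathbf w-L_{\rm out}\mathbf w$. By regularity, the diagonal entry of $L_{\rm in}$ in this row lies in $[\rho_0s_\ell m/2,\,s_\ell m]$. The rest of the row has norm at most $s_\ell\sqrt m$. Therefore
$$|z_i|\le\frac{s_\ell\sqrt m\,\|\mathbf z\|+8\sigma^3m\|\mathbf w\|_\infty}{\rho_0s_\ell m/2}=O\left(\sqrt{\sigma/m}+\sigma\|\mathbf w\|_\infty\right).$$
Since $\|\mathbf w\|_\infty\le1/\sqrt m+\|\mathbf z\|_\infty$, the second claim follows for small $\sigma$. In particular, $|w_i-w_j|=\Theta(1/\sqrt m)$ for objects in different blocks.

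Finally, write $\hat L\mathbf e_i=d_i\mathbf e_i-\mathbf a_i$, where $d_i$ is the sampled degree and $\|\mathbf a_i\|\le\sqrt n$. By the first claim, $\hat\lambda_2$ is simple and $\|R\|=O(1/(\sigma^3m))$. From $R(\hat L-\hat\lambda_2I)=I-\mathbf w\mathbf w^\top$ we obtain
$$(d_i-\hat\lambda_2)R\mathbf e_i=\mathbf e_i-w_i\mathbf w+R\mathbf a_i .$$
The last two terms have total norm $O(\sigma^{-3}m^{-1/2})$, which is at most $1/4$ for large $m$. Also $d_i-\hat\lambda_2=\Theta(s_\ell m)$ for $i\in V_\ell$. Hence $\|R(\mathbf e_i-\mathbf e_j)\|=\Theta\big(1/(m\min\{s_\ell,s_{\ell'}\})\big)$, which proves the third claim. □

*Proof of Thm. 3.* We choose the parameters in the following order. Take $k,\mathbf c,\zeta$ from Lemma 6, with $5/k<\tau/4$ and $2/k<1-\tau$. Put $\tau_0=\min\{\tau/4,\zeta/(2k^2)\}$ and $\rho_0=\tau_0/10$. Then take $\sigma$ sufficiently small, and let $m\to\infty$.

Let $t_0=\lceil\tau_0N\rceil$. With probability tending to 1, $Q_{t_0}$ is $\rho_0$-regular. For the blocks, this follows from Eq. (2) applied to the clique on each block. For the links, it follows from Lemma 1 and the law of large numbers. On this event, Lemma 7 applies at all later times.

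Divide the pairs joining different blocks into three classes, according to whether $\min\{s_\ell,s_{\ell'}\}$ equals $\sigma^2$, $\sigma$ or 1. The first class contains $V_\alpha\times V_{\alpha+1}$, and has at most $4N/k$ pairs. The third is exactly $V_\beta\times V_{\beta+1}$, and has at most $N/k$ pairs. At most $N/k$ further pairs lie inside blocks.

By Lemma 7, for small $\sigma$, every score in an earlier class exceeds every score in a later class. So each even step after $t_0$ reads either a pair inside a block, or a pair from the earliest class which is not exhausted. This has two consequences.

First, there are more than $\tau N/4>5N/k$ even steps between $t_0$ and $b=\lfloor\tau N\rfloor$. The first class is therefore exhausted, and $\rho_\alpha=1$ at time $b$.

Second, the first two classes together have at least $(1-2/k)N>b$ pairs, so no even step after $t_0$ reads a pair of the third class. The first $t_0$ steps read at most a fraction $t_0/m^2\le\zeta/2$ of that class. By Lemma 1 and the law of large numbers, with probability tending to 1 we have $|\rho_\beta-r|\le\zeta$ at time $b$, and $\rho_\ell\ge r/2$ for all $\ell$.

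Thus $\boldsymbol\rho$ satisfies the conditions of Lemma 6. Apply Lemma 7 both to $Q_b$ and to the set of all pairs. The vectors $\hat{\mathbf v}_2$ and $\mathbf v_2$ are then within $O(\sqrt{\sigma/m})$, entrywise, of the images under $U$ of the 2nd eigenvectors of $P(\mathbf c\circ\boldsymbol\rho)$ and $P(\mathbf c)$.

The strict inequalities in Lemma 6 hold uniformly on a compact set of $\boldsymbol\rho$, so they survive when $\sigma$ is small. We conclude that $\lambda_2\le q\lambda_3$, that $\lambda_3-\lambda_2=\Theta(\sigma^3m)\ge c_0n$ for some $c_0>0$, and that $\theta\ge\theta^*(q,\tau)-\eta$. If $q>2r$, then $\mathbf v_2$ splits the objects after block $k/2$, while the output splits them after block $\beta$. The misclustered fraction is $\beta/k-1/2>1/2-\eta$. □

## References

[1] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315, 2024.

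[2] R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

[3] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. In *Proceedings of COLT*, 2018.

[4] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 63(4), 2001.

[5] E. Fetaya, O. Shamir, and S. Ullman. Graph approximation and clustering on a budget. In *Proceedings of AISTATS*, 2015. arXiv:1406.2602.

[6] M. Fiedler. A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Math. J.*, 25(4), 1975.

[7] A. Ghosh and S. Boyd. Growing well-connected graphs. In *Proceedings of IEEE CDC*, 2006.

[8] R. Horn and C. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

[9] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.

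[10] R.-C. Li. Relative perturbation theory: IV. sin 2θ theorems. *Linear Algebra Appl.*, 311, 2000.

[11] N. Menand and E. Waingarten. Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556, 2026.

[12] O. Shamir and N. Tishby. Spectral clustering on a budget. In *Proceedings of AISTATS*, pages 661–669, 2011.

[13] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[14] F. Wauthier, N. Jojic, and M. Jordan. Active spectral clustering via iterative uncertainty reduction. In *Proceedings of SIGKDD*, 2012.
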